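# Risk Bounds of Multi-Pass SGD for Least Squares under Optimized Data Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The last iterate of constant-stepsize stochastic gradient descent (SGD) has a noise floor proportional to its stepsize, which forces small steps and many passes. We study how far this floor can be lowered by choosing, without looking at the labels, which example to use at each step. Consider least squares with covariance eigenvalues $j^{-a}$ and signal energies $j^{-b}$. For stepsize $\eta$ and $T$ steps, put $J=(\eta T)^{1/a}$. Until the statistical limit is reached, the best excess risk is, up to logarithmic factors,
$$J^{1-b}+\min\{\eta,\ (J/T)^{1/a}\}.$$
The lower bound holds for a combinatorial class of orders that includes sampling with replacement, all shuffling schemes, importance sampling, and time-varying mixtures of a few such sources. The upper bound is attained by memorizing a small arbitrary subset of the data and finishing training on that subset alone. For $b<2$ this is polynomially faster than constant-stepsize SGD on unlimited fresh data, and for $b\le 2-1/a$ it is as fast as stepsize decay. In the setting $a=b=1+r$ of Zou et al. (2022), the optimal number of passes over $n$ examples is $n^{r\min\{r,1\}/(1+r)}$.

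## 1 Introduction

Zou et al. (2022) analyze the last iterate of *multi-pass SGD* for least squares, with a constant stepsize and uniform sampling with replacement. They split its excess risk into the risk of gradient descent (GD) and a *fluctuation error*. For covariance eigenvalues $j^{-(1+r)}$, tuned GD reaches risk $n^{-r/(1+r)}$ in about $n$ iterations. Their fluctuation bound requires a polynomially small stepsize, and gives the same risk after $\tilde O(n^{1+\max\{1/2,\,r/(1+r)\}})$ SGD steps. They ask for a lower bound, and they ask whether sampling without replacement generalizes better.

Both questions are part of a larger one. If the update rule, the constant stepsize and the last iterate are kept, how much can be gained from the *data order*? We allow arbitrary repetitions, and we let the order depend on the features but not on the labels.

One might expect fresh data to be ideal, in which case a floor of order $\eta$ would be unavoidable. This is false. An overparameterized model can store the noisy labels of a few examples in weak directions at little cost in risk. Replaying these examples then removes the fluctuation in the strong directions, just as a decaying stepsize would. We determine how much this mechanism yields, and prove that no order in a broad class yields more.

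Our contributions are the following.

- **A lower bound over orders** (Theorem 4.1). Every *regular* order (Definition 3.2) has a noise floor of at least $\min\{\eta,(J/T+1/K)^{1/a}\}$, up to logarithms. Here $K$ is the largest number of times that one example is used. A weaker bound holds with no regularity condition.
- **A matching order** (Theorem 4.2). A two-stage scheme that we call *anchor replay* attains the floor $\min\{\eta,(J/T)^{1/a}\}$. It looks at neither features nor labels. The resulting iteration complexity has three phases, with transitions at $b=2-1/a$ and $b=2$.
- **A deterministic proof technique.** The lower bound uses no independence between steps. A determinant argument shows that the final steps erase the past in many directions. This forces the output to fit label noise in as many directions, and each of them has a price.

In the setting of Zou et al. (2022), the number of steps needed to match tuned GD is as follows, up to logarithms.

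| | Steps | At $r=1/2$ |
|---|---|---|
| Upper bound of Zou et al. (2022) | $n^{1+\max\{1/2,\ r/(1+r)\}}$ | $n^{3/2}$ |
| With replacement (tight); any shuffling or fresh data (lower bound) | $n^{1+r/(1+r)}$ | $n^{4/3}$ |
| Best regular order (tight) | $n^{1+r\min\{r,1\}/(1+r)}$ | $n^{7/6}$ |

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $a$, $b$ and the sub-Gaussian norm below. Let $n\ge2$ and $L:=\lceil C_0\log(nT)\rceil$, where $C_0$ is a large constant. The symbols $\lessapprox,\gtrapprox$ also hide a constant power of $L$, and $\lessapprox_M,\gtrapprox_M$ hide a constant power of $ML$. Between symmetric operators they refer to the semidefinite order. We write $\|v\|_B^2=v^\top Bv$, and $\|\cdot\|$ for the Euclidean or operator norm.

## 2 Related Work

**Risk Bounds for Multi-Pass SGD.** Lin and Rosasco (2017), Pillaud-Vivien et al. (2018) and Zou et al. (2022) treat uniform sampling with replacement. A fluctuation bound of order $\eta$ already appears, under different assumptions, in Lin and Rosasco (2017), so we claim no novelty for the case $m=0$ of Theorem 4.2. Lin et al. (2025) study the power-law model used here, with geometrically decaying stepsizes. For $b\le a$ they obtain the rate $T^{(1-b)/a}$ up to logarithms, and they bound the fluctuation error from below for that schedule. Yan et al. (2025) analyze random reshuffling for strongly convex and Zipf-distributed problems. De Sa et al. (2026) find constant-factor differences between shuffling schemes for noiseless isotropic data. These works analyze particular sampling rules, whereas we optimize over the rule.

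**Data Orders in Optimization.** Safran and Shamir (2020), Rajput et al. (2022) and Cha et al. (2023) prove worst-case lower bounds on the training error of shuffled SGD. The latter two allow arbitrary permutations. Lu et al. (2022) construct good permutations from gradients, and hence from labels. Our bounds concern the population risk on a fixed distribution. Unequal use of the examples, which permutations exclude, is essential to our construction.

**Benefits of Repetition.** The first stage of anchor replay is the *two-set training* that Charton and Kempe (2024) found useful for transformers. Dandi et al. (2024) and Liu et al. (2026) explain benefits of repetition through feature learning in nonlinear networks. Our mechanism is linear and is related to benign overfitting (Bartlett et al., 2020). Projection onto the solutions of a fixed subset of equations also appears in the subspace-constrained Kaczmarz method of Lok and Rebrova (2023).

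**Borrowed Tools.** Lemma 5.2(i) is the classical energy inequality for least mean squares (Cesa-Bianchi et al., 1996; Hassibi et al., 1996). The sorting argument in Lemma 5.6 comes from compressed sensing (Candès et al., 2006). Our upper bound follows Zou et al. (2022) in controlling the fluctuation by a per-example kernel times the training loss.

## 3 Problem Setup

We observe $n$ independent examples $(x_i,y_i)\in\ell^2\times\mathbb R$. Let $X$ have rows $x_i^\top$, and let $X_S$ consist of the rows in $S\subset[n]$.

**Assumption 3.1.** There are constants $a>1$ and $1<b<a+1$ for which the following hold.

- **A.** $x_i=H^{1/2}z_i$, where $H=\mathrm{diag}(j^{-a})_{j\ge1}$. The coordinates $z_{ij}$ are independent, with mean zero, variance one and sub-Gaussian norm bounded by a constant.
- **B.** $y=Xw^*+\epsilon$. The $\epsilon_i$ are independent of each other and of $(X,w^*)$, with mean zero and variance one.
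- **C.** The coordinates $w_j^*\sim\mathcal N(0,j^{a-b})$ are independent of each other and of $X$.

The polynomial-decay example of Zou et al. (2022) is $a=b=1+r$. As in their paper, $w^*$ need not lie in $\ell^2$, but $Xw^*$ and $\|w^*\|_H$ are almost surely finite.

**Multi-Pass SGD.** An *order* is a sequence $(i_0,\dots,i_{T-1})\in[n]^T$. It defines
$$w_0=0,\qquad w_{t+1}=w_t-\eta\,x_{i_t}\big(\langle x_{i_t},w_t\rangle-y_{i_t}\big).$$
All orders in this paper are *label-blind*: given $X$, they are independent of $(w^*,\epsilon)$. The excess risk is
$$\mathcal R:=\tfrac12\,\mathbb E\big[\|w_T-w^*\|_H^2\ \big|\ X\big].$$
We put $R^2:=\max_i\|x_i\|^2$ and $J:=\max\{1,(\eta T)^{1/a}\}$, and let $K$ be the largest multiplicity of an index in the order. The quantity $J$ is roughly the number of directions that can be learned in $T$ steps.

**Regular Orders.** The following condition allows a few examples to be repeated in any way, provided the remaining steps are diverse.

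**Definition 3.2.** Let $M\ge1$ be an integer. An order is *$M$-regular* if for every integer $Q\ge1$ there is a set $A$ of at most $MQ$ examples with this property: every time interval with at least $MQ$ steps outside $A$ visits at least $Q$ distinct examples. We say *regular* when $M\lessapprox1$.

**Proposition 3.3.**

1. An *epoch order*, meaning a prefix of a concatenation of arbitrary permutations of one set of examples, is $2$-regular.
2. Independent draws from any fixed distribution on $[n]$ form an $L$-regular order with probability at least $1-1/n$.
3. Any interleaving of an $M_1$-regular order and an $M_2$-regular order is $(M_1+M_2)$-regular.

Thus one may mix polylogarithmically many shuffled or importance-sampled sources, in proportions that change arbitrarily over time.

**Anchor Replay.** Let $T$ be even, and call the first $m$ examples *anchors*. Draw the indices independently as follows.

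1. For $T/2$ steps, draw from $\frac12\mathrm{Unif}[m]+\frac12\mathrm{Unif}[n]$.
2. For $T/2$ steps, draw from $\mathrm{Unif}[m]$.

For $m=0$, all $T$ indices are drawn from $\mathrm{Unif}[n]$, which is the algorithm of Zou et al. (2022). By Proposition 3.3, anchor replay is $2L$-regular with probability at least $1-2/n$.

## 4 Main Results

All results assume Assumption 3.1. They hold on one event for $X$, of probability at least $1-1/n$, on which $1\lessapprox R^2\lesssim\log n$.

The first theorem limits what an order can achieve. For a random order it applies to each realization.

**Theorem 4.1 (Lower bound over orders).** Let $T\ge1$ and $0<\eta\le1/R^2$.

(a) Every $M$-regular order satisfies
$$\mathcal R\ \gtrapprox_M\ J^{1-b}+\min\Big\{\eta,\ \Big(\frac JT+\frac1K\Big)^{1/a}\Big\}.$$

(b) Every order satisfies $\mathcal R\gtrapprox J^{1-b}+\min\{\eta,1/J\}$.

The term $1/K$ shows that heavy repetition is necessary. To reach a risk $\varepsilon$ well below $\eta$, a regular order must use some example about $\varepsilon^{-a}$ times. The next theorem shows that repetition can indeed lower the floor.

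**Theorem 4.2 (Risk of anchor replay).** There is a constant $C$ such that, if $1/T\le\eta\le L^{-C}$, $J\le n$ and $0\le m\le JL^{-C}$, then anchor replay satisfies
$$\mathcal R\ \lessapprox\ J^{1-b}+\frac Jn+\frac mJ+\frac{\eta}{(m+1)^{a-1}}.$$

The first two terms are the usual bias and variance of GD. The third is the cost of memorizing $m$ noisy labels in about $J$ directions. The last is the fluctuation that survives the second stage, and has the order of $\eta\sum_{j>m}j^{-a}$. Balancing the last two terms matches the lower bound.

**Corollary 4.3 (Risk under the best order).** Let $T$ be even, $1/T\le\eta\le L^{-C}$ and $J\le n^{1/b}$. Put
$$\Phi:=J^{1-b}+\min\{\eta,(J/T)^{1/a}\}.$$
Every regular order has $\mathcal R\gtrapprox\Phi$, and anchor replay with a suitable $m$ has $\mathcal R\lessapprox\Phi$.

We next tune the stepsize. Write the target risk as $k^{1-b}$, so that $k=n^{1/b}$ gives the rate of tuned GD.

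**Corollary 4.4 (Iteration complexity).** Let $k=n^\kappa$ for a fixed $\kappa\in(0,1/b]$, and let $n$ be large. Over regular orders and stepsizes $\eta\le1/R^2$, the least number of steps giving $\mathcal R\lessapprox k^{1-b}$ is $k^{a+\theta}$ up to logarithms, where
$$\theta=\begin{cases}0,& b\le 2-1/a,\\ 1-a(2-b),& 2-1/a\le b\le2,\\ b-1,& b\ge2.\end{cases}$$
Moreover:

1. If $b\le2-1/a$ or $b\ge2+1/(a-1)$, the lower bound holds for all label-blind orders.
2. Single-pass SGD on fresh data needs $T\gtrapprox k^{a+b-1}$.
3. If $b\ge2-1/a$, every regular order with $K\lessapprox1+T/n$ also needs $T\gtrapprox k^{a+b-1}$.

**Comparison with Existing Results.** For $b<2$ we have $\theta<b-1$. In this range anchor replay is polynomially faster than constant-stepsize SGD with unlimited fresh data. For $b\le2-1/a$ it needs only $k^a$ steps, the count that Lin et al. (2025) obtain by decaying the stepsize. For $2-1/a<b\le a$, no regular order can replace stepsize decay.

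The last corollary returns to the questions of Zou et al. (2022).

**Corollary 4.5.** Let $a=b=1+r$.

1. Suppose $1/T\le\eta\le L^{-C}$ and $\eta T\le n$. Sampling with replacement has risk $(\eta T)^{-r/(1+r)}+\eta$, up to logarithms. Every epoch order on $[n]$ has at least this risk, up to logarithms.
2. To reach $\mathcal R\lessapprox n^{-r/(1+r)}$, sampling with replacement needs $\tilde\Theta(n^{1+r/(1+r)})$ steps, and epoch orders on $[n]$ need $\tilde\Omega(n^{1+r/(1+r)})$ steps. The best regular order needs $\tilde\Theta(n^{1+r\min\{r,1\}/(1+r)})$ steps.

**Iteration and Gradient Complexity.** For $r\ge1$, the step count of Zou et al. (2022) is therefore optimal among regular orders. For $r\ge(1+\sqrt5)/2$ it is optimal among all label-blind orders. For $r<1$, their $n^{3/2}$ improves to $n^{1+r^2/(1+r)}$, and no regular order does better. For every $r$, regular orders need polynomially more iterations than the $\Theta(n)$ of GD. The best of them uses polynomially fewer gradients than the $\Theta(n^2)$ of GD.

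## 5 Overview of the Proof Technique

This section derives both theorems from lemmas that are proved in the appendices. The randomness of $X$ enters only through the first lemma. Put
$$H_j:=H+j^{-a}I,\qquad B_j:=\{j+1,\dots,2j\},\qquad\Sigma_m:=\frac1m\sum_{i\le m}x_ix_i^\top .$$

**Lemma 5.1.** With probability at least $1-1/n$, the following hold for all nonempty $S\subset[n]$, all integers $j\ge1$ and all $i,m\in[n]$.

- **(D1)** $X_S^\top X_S\lesssim(j+|S|L)H_j$.
- **(D2)** If $j\ge|S|L$, then $X_SX_S^\top\gtrsim j^{1-a}I$. Moreover, for each $\beta\in\mathbb R^S$ there is $h$, linear in $\beta$, with $X_Sh=\beta$ and $\|h\|_{H_j}^2\lesssim\|\beta\|^2/j$. In particular $\|h\|^2\lesssim j^{a-1}\|\beta\|^2$.
- **(D3)** $H\lessapprox\Sigma_m+m^{-a}I$.
- **(D4)** For $c\in\{a,b\}$, we have $\sum_{l>j}l^{-c}z_{il}^2\lesssim Lj^{1-c}$ and $\sum_{l\ge1}l^{-c}z_{il}^2\lesssim L$.

By (D2) and (D4), $1\lessapprox R^2\lesssim L$. In particular $\eta\le1/R^2$ implies $\eta\lessapprox1$.

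### 5.1 Lower Bound over Orders: Proof of Theorem 4.1

Fix an order and $\eta\le1/R^2$. The *propagator* of a time interval $[s,t)$ is the contraction
$$P_{[s,t)}:=(I-\eta x_{i_{t-1}}x_{i_{t-1}}^\top)\cdots(I-\eta x_{i_s}x_{i_s}^\top).$$
The output is linear in the labels, say $w_T=Vy$, and $VX=I-P_{[0,T)}$. Hence
$$2\mathcal R=\underbrace{\mathbb E\|P_{[0,T)}w^*\|_H^2}_{\mathrm{Bias}}+\underbrace{\|H^{1/2}V\|_F^2}_{\mathrm{Var}}.\tag{1}$$
Let $V_S$ consist of the columns of $V$ indexed by $S$.

The difficulty is that the noise injected by a late visit to an example could be cancelled by earlier visits to it. We rule this out by finding directions in which the final steps erase everything that came before.

First, an interval cannot contract many directions.

**Lemma 5.2.**

(i) For all labels $y$, all $u\in\ell^2$ and all $t\le T$,
$$\|w_t-u\|^2\le\|u\|^2+\eta\sum_{s<t}\big(y_{i_s}-\langle x_{i_s},u\rangle\big)^2.$$

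(ii) If an interval has at most $W\ge1$ steps outside a set $A$, its propagator $P$ satisfies
$$\tfrac12\mathrm{tr}(I-P^\top P)\le\mathrm{tr}(I-P)\lesssim1+|A|+(L\eta W)^{1/a}.$$

Second, an interval that visits many examples must shrink volume. A propagator acts on the $n$-dimensional span of the examples and is the identity on its orthogonal complement. Let $\sigma_1\le\dots\le\sigma_n\le1$ be its singular values on the span, and define
$$\ell_q(P):=\sum_{l\ge q}\log(1/\sigma_l^2)\in[0,\infty],\qquad Q_q:=2L(q-1)+1 .$$

**Lemma 5.3.** We have $\ell_q(P'P)\ge\ell_q(P')+\ell_q(P)$. If an interval visits at least $Q=Q_q$ distinct examples, its propagator satisfies $\ell_q(P)\gtrsim\eta Q(QL)^{1-a}$.

For a regular order, the volume loss thus grows linearly in $W$, while the number of contracted directions grows only like $W^{1/a}$. Some singular values must therefore be tiny.

Let $A_q$ be the set given by Definition 3.2 for $Q_q$, with $A_1=\emptyset$. Let $W_q$ be the smallest multiple of $MQ_q$ with $\eta W_q\ge(ML)^{C_1}q^a$, where $C_1$ is a large constant. Since $\eta\lessapprox1$,
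$$W_q+|A_q|\lessapprox_Mq^a/\eta.\tag{2}$$
Call $q$ *feasible* if the order has at least $W_q$ steps outside $A_q$.

**Lemma 5.4.** If $q$ is feasible, the propagator of the shortest suffix with $W_q$ steps outside $A_q$ has $\sigma_q^2\le e^{-L}$. For $q=1$ this holds for every order, with $M=1$.

Each erased direction forces the output to interpolate one linear combination of the labels, which costs variance.

**Lemma 5.5.** Suppose the propagator of a suffix has $\sigma_q^2\le e^{-L}$, and $S$ contains all examples of that suffix. Then
$$\mathrm{Var}\gtrsim\frac{q}{|S|L+\|V_S\|^{2/(a-1)}}.$$

Interpolation is cheap only in weak directions, where it requires a large norm. The next lemma bounds the norm that SGD can build up. Put $J_*:=\min\{J,(\eta K)^{1/(a-1)}\}$.

**Lemma 5.6.** For every order and every $S$, we have $\|V_S\|^{2/(a-1)}\lessapprox|S|+J_*$. If $S$ contains every example used by the order, the term $J_*$ may be dropped.

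*Proof of Theorem 4.1.* **Bias.** Let $P=P_{[0,T)}$ and $j=\max\{1,\lceil2\,\mathrm{tr}(I-P)\rceil\}$. Lemma 5.2(ii) with $A=\emptyset$ gives $j\lessapprox J$. All diagonal entries of $P$ are at most one, so $\sum_{l\in B_j}P_{ll}\ge j/2$. By Cauchy–Schwarz,
$$\mathrm{Bias}\ge\sum_ll^{-b}P_{ll}^2\ge(2j)^{-b}\,j/4\gtrapprox J^{1-b}.$$
If $\eta T<1$ or $q=1$ is infeasible, then $J\lessapprox_M1$. In that case $\mathrm{Bias}\gtrapprox_M1\gtrapprox\eta$ and we are done. Assume from now on that neither occurs.

**Variance, part (a).** Let $q_*=\lceil(\eta J_*)^{1/a}\rceil$, and let $q$ be the largest feasible integer in $[1,q_*]$. There are two cases.

- If $q=q_*$, let $S$ be the set of examples in the suffix of Lemma 5.4. Then $|S|\lessapprox_Mq^a/\eta$ by (2), and $J_*\le q^a/\eta$.
- If $q<q_*$, let $S$ be the set of all examples used. Since $q+1$ is infeasible, $|S|\le W_{q+1}+|A_{q+1}|\lessapprox_Mq^a/\eta$.

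In both cases Lemmas 5.4–5.6 give
$$\mathrm{Var}\gtrapprox_M\eta q^{1-a}\ge\eta q_*^{1-a}\gtrsim\min\{\eta,(\eta J_*^{1-a})^{1/a}\}.$$
Since $\eta J_*^{1-a}=\max\{J/T,1/K\}$, part (a) follows from (1).

**Variance, part (b).** Use $q=M=1$, and let $S$ be the set of examples in the last $W_1$ steps. The same lemmas give $\mathrm{Var}\gtrapprox1/(1/\eta+J)$. ∎

### 5.2 Bounding the Risk of Anchor Replay: Proof of Theorem 4.2

Let $t$ be the length of the first stage and $p$ its sampling distribution. For $m=0$ we take $t=T$ and $p$ uniform. Let $\Pi$ project onto the span of the anchors, and put $\Pi^\perp=I-\Pi$.

The second stage converges to the point nearest to $w_t$ that fits the anchors:
$$w^\circ:=\Pi^\perp w_t+X_{[m]}^\dagger y_{[m]} .$$
For $m=0$ this means $w^\circ=w_T$. A bar denotes expectation over the sampled indices, so that $\bar w_t$ is the iterate of GD on the $p$-weighted loss. Then
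$$\mathbb E\|w^\circ-w^*\|_H^2=\mathbb E\|\bar w^\circ-w^*\|_H^2+\mathbb E\|\Pi^\perp(w_t-\bar w_t)\|_H^2.\tag{3}$$

The next two lemmas hold under the hypotheses of Theorem 4.2. The first uses that $\bar w_t$ already nearly fits the anchors, so the projection hardly moves it. The second uses that the projection removes most of the fluctuation in the top $m$ directions.

**Lemma 5.7.** $\mathbb E\|\bar w^\circ-w^*\|_H^2\lessapprox J^{1-b}+J/n+m/J$.

**Lemma 5.8.** $\mathbb E\|\Pi^\perp(w_t-\bar w_t)\|_H^2\lessapprox\eta(m+1)^{1-a}$, and $\mathbb E\|w_T-w^\circ\|_H^2\lessapprox1/n$.

Together with (3) and the triangle inequality, these prove Theorem 4.2. ∎

## 6 Conclusion and Discussion

We determined, up to logarithms, the best risk and iteration complexity of constant-stepsize SGD over regular label-blind orders in power-law least squares. In the setting of Zou et al. (2022), shuffling does not improve the exponent. Memorizing and replaying a small subset improves it exactly when $r<1$, and is then optimal in the class.

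Two questions remain open.

**Irregular orders.** For $2-1/a<b<2+1/(a-1)$, our matching lower bound needs regularity. It loses a polynomial factor for an order that, for instance, repeats every example polynomially many times in a row. Regularity is used only in Lemma 5.4, and we do not know whether it can be removed.

**Larger stepsizes.** The lower bound assumes $\eta\le1/R^2$, so that no step overshoots its example. For Gaussian features this threshold is a logarithmic factor below $1/\mathrm{tr}(H)$, and our proof does not cover the range in between.

## Appendix A. Properties of the Design and of the Orders

### A.1 Proof of Lemma 5.1

We use the following result (Vershynin, 2018, Theorem 4.6.1). Let $Z$ be an $N\times s$ matrix with independent, centered, isotropic sub-Gaussian rows, and let $t\ge0$. With probability at least $1-2e^{-t^2}$, every unit vector $\beta$ satisfies
$$\big|\,\|Z\beta\|-\sqrt N\,\big|\le C(\sqrt s+t),$$
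where $C$ depends only on the sub-Gaussian norm.

It suffices to prove the lemma for the value of $L$ at $T=1$, since the claims weaken as $L$ grows. Write $Z_{S,B}=(z_{il})_{i\in S,l\in B}$. Apply the result to $Z_{S,B}^\top$ for $B\in\{[j],B_j\}$, with $t^2=cj+c'|S|\log n$, where $c$ is small and $c'$ is large. A union bound over $j$ and $S$ shows that, with probability at least $1-1/(2n)$,
$$\big|\,\|Z_{S,B}^\top\beta\|-\sqrt j\,\big|\le\tfrac14\big(\sqrt j+\sqrt{|S|L}\big)\quad\text{for all such }j,S,B\text{ and all unit }\beta.\tag{4}$$

**(D1) and (D4).** Summing (4) over the blocks $B_j,B_{2j},B_{4j},\dots$ gives
$$\|X_Sv_{>j}\|^2\lesssim(j+|S|L)j^{-a}\|v\|^2.$$
The case $B=[j]$ gives $\|X_Sv_{\le j}\|^2\lesssim(j+|S|L)\|v\|_H^2$. This proves (D1). The same summation with $S=\{i\}$ proves (D4).

**(D2).** If $j\ge|S|L$, then (4) gives $Z_{S,B_j}Z_{S,B_j}^\top\succeq(j/4)I$. The restriction of $X_S$ to the coordinates $B_j$ therefore has Gram matrix at least $(2j)^{-a}(j/4)I$. Let $h$ be the minimum-norm solution of $X_Sh=\beta$ supported on $B_j$. Then $\|h\|^2\lesssim j^{a-1}\|\beta\|^2$ and $\|h\|_{H_j}^2\le2j^{-a}\|h\|^2$.

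**(D3).** This is trivial for $m<L$. For $m\ge L$ put $j=\lfloor m/L\rfloor$, and apply the cited result to $Z_{[m],[j]}$ with $t=c\sqrt m$. With probability at least $1-1/(2n)$, we get $\|v_{\le j}\|_H^2\le4\|v_{\le j}\|_{\Sigma_m}^2$ for all $v$ and all such $m$. By (D1),
$$\|v\|_H^2\le8\|v\|_{\Sigma_m}^2+8\|v_{>j}\|_{\Sigma_m}^2+j^{-a}\|v\|^2\lesssim\|v\|_{\Sigma_m}^2+Lj^{-a}\|v\|^2 .$$
Finally, $j^{-a}\lessapprox m^{-a}$. ∎

### A.2 Proof of Proposition 3.3

**Part 1.** If the underlying set has fewer than $Q$ examples, take it as $A$. Otherwise take $A=\emptyset$. An interval that visits fewer than $Q$ examples contains no full epoch. It therefore meets at most two epochs, each in fewer than $Q$ steps.

**Part 2.** For $Q>n$ take $A=[n]$. Fix $Q\le n$, sort the examples by decreasing probability, and let $\pi_l$ be the mass outside the first $lQ$.

If $\pi_{l+1}\le\pi_l/2$ for all $l<L$, let $A$ be the first $LQ$ examples. With probability at least $1-T2^{-L}$, no step falls outside $A$.

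Otherwise choose $l<L$ with $\pi_{l+1}>\pi_l/2$, and let $A$ be the first $lQ$ examples. The steps outside $A$ are independent draws from a law under which any $Q$ examples have mass below $1/2$. Until $Q$ examples have appeared, each draw is new with probability at least $1/2$. By Hoeffding's inequality, $LQ$ consecutive draws contain fewer than $Q$ distinct examples with probability at most $e^{-L/8}$.

A union bound over $Q\le n$ and at most $T$ starting points completes the proof.

**Part 3.** Take the union of the two sets $A$. An interval that visits fewer than $Q$ examples induces such an interval in each of the two orders. It thus has fewer than $M_1Q+M_2Q$ steps outside the union. ∎

## Appendix B. Lower Bound over Orders

### B.1 Proof of Lemma 5.2

**(i)** For a step on $(x,y)$, put $e=y-\langle x,w_s\rangle$ and $\zeta=y-\langle x,u\rangle$. Since $\eta\|x\|^2\le1$,
$$\|w_{s+1}-u\|^2-\|w_s-u\|^2=2\eta e(\zeta-e)+\eta^2e^2\|x\|^2\le\eta(2e\zeta-e^2)\le\eta\zeta^2 .$$
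Now sum over $s$.

**(ii)** Fix $u$, and let $u_s$ be its image under the steps of the interval that precede time $s$. Put $f=\langle u,u-Pu\rangle$. Then
$$2f=\|u-Pu\|^2+\|u\|^2-\|Pu\|^2\ \ge\ \|u\|^2-\|Pu\|^2\ \ge\ \eta\sum_s\langle x_{i_s},u_s\rangle^2 .$$
The first inequality gives $\mathrm{tr}(I-P^\top P)\le2\,\mathrm{tr}(I-P)$. Also $f=\eta\sum_s\langle x_{i_s},u\rangle\langle x_{i_s},u_s\rangle$, so Cauchy–Schwarz and the display give
$$\langle u,(I-P)u\rangle\le2\eta\sum_s\langle x_{i_s},u\rangle^2.\tag{5}$$

Let $U$ be the span of the first $j$ coordinate vectors and the examples in $A$. On an orthonormal basis of $U$, bound each diagonal entry of $I-P$ by $2$. On an orthonormal basis of $U^\perp$, use (5), where the steps in $A$ contribute nothing. By (D4),
$$\mathrm{tr}(I-P)\le2(j+|A|)+2\eta W\max_i\|(x_i)_{>j}\|^2\lesssim j+|A|+\eta WLj^{1-a}.$$
Choose $j=\lceil(L\eta W)^{1/a}\rceil$. ∎

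### B.2 Proof of Lemma 5.3

The number $e^{-\ell_q(P)/2}$ is the product of the $n-q+1$ largest singular values of $P$ on the span of the examples. This is the norm of an exterior power of $P$, so it is submultiplicative. The first claim follows.

Let the interval start at $t_0$, and put $g_s=P_{[t_0,s)}^\top x_{i_s}$. Telescoping gives
$$I-P^\top P=\sum_s\eta\,(2-\eta\|x_{i_s}\|^2)\,g_sg_s^\top\succeq\eta\sum_{s\in\mathcal F}g_sg_s^\top,\tag{6}$$
where $\mathcal F$ consists of the times of first visit to the first $Q$ distinct examples. Call this set of examples $S$.

For $s\in\mathcal F$, the vector $g_s-x_{i_s}$ lies in the span of the examples visited earlier in the interval. So $(g_s)_{s\in\mathcal F}$ arises from $(x_i)_{i\in S}$ by a triangular transformation with unit diagonal, whatever repetitions occur. The two Gram matrices thus have the same determinant.

Let $\gamma_1\ge\dots\ge\gamma_Q$ be the eigenvalues of the Gram matrix of $(g_s)_{s\in\mathcal F}$. By (D2), $\prod_l\gamma_l\ge\rho^Q$ for some $\rho\asymp(QL)^{1-a}$. Also $\gamma_1/\rho\le QR^2/\rho\lesssim(nL)^a$, so $\gamma_1/\rho\le e^L$ when $C_0$ is large. Therefore
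$$\prod_{l\ge q}(\gamma_l/\rho)\ge e^{-(q-1)L}\ge e^{-Q/2}.$$
This product has at least $Q/2$ factors, so the arithmetic–geometric mean inequality gives $\sum_{l\ge q}\gamma_l\ge Q\rho/(2e)$. Finally, (6) gives $\log(1/\sigma_l^2)\ge1-\sigma_l^2\ge\eta\gamma_l$ for $l\le Q$. ∎

### B.3 Proof of Lemma 5.4

Write $Q=Q_q$ and $\tau=\eta W_q$. Cut the suffix into $W_q/(MQ)$ intervals, each with $MQ$ steps outside $A_q$. By regularity, each visits at least $Q$ examples. For $q=1$ we have $Q=1$, and this is automatic. Lemma 5.3 gives
$$\ell_q(P)\gtrsim\tau(QL)^{1-a}/M.$$

Suppose that $\sigma_q^2>e^{-L}$. For $0\le x\le L$ we have $x\le(1+L)(1-e^{-x})$. Hence, by Lemma 5.2(ii),
$$\ell_q(P)\le(1+L)\,\mathrm{tr}(I-P^\top P)\lesssim L\big(MQ+(L\tau)^{1/a}\big).$$
The two bounds give
$$\tau\lesssim ML(QL)^{a-1}\big(MQ+(L\tau)^{1/a}\big).$$
Since $a>1$ and $Q\le2Lq$, this forces $\tau\le(ML)^{C}q^a$ for a constant $C$ that does not depend on $C_1$. Taking $C_1>C$ contradicts the definition of $W_q$. ∎

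### B.4 Proof of Lemma 5.5

Let $P$ be the propagator of the suffix. Let $V^0$ map the labels to the iterate at the start of the suffix. Let $V'$ map labels on $S$ to the result of running the suffix from zero. Then $V_S=PV_S^0+V'$ and $V'X_S=I-P$, so
$$E:=I-V_SX_S=P\,(I-V_S^0X_S).$$
We have $\|X_S\|\le\sqrt nR$. Lemma 5.2(i) with $u=0$ gives $\|V_S\|,\|V_S^0\|\le\sqrt{\eta T}\le\sqrt T/R$.

By hypothesis there is a $q$-dimensional space of vectors $u$ with
$$\|P^\top u\|\le e^{-L/2}\|u\|\le\|u\|/(8nT).$$
For these, $\|E^\top u\|\le\|u\|/(4\sqrt{nT})$. Put $\gamma=V_S^\top u$. Since $X_S^\top\gamma=u-E^\top u$,
$$\|\gamma\|\ge\frac{3\|u\|}{4\sqrt nR},\qquad\|\gamma-(X_SV_S)^\top\gamma\|=\|V_S^\top E^\top u\|\le\frac{\|u\|}{4\sqrt nR}\le\frac{\|\gamma\|}3 .$$
The vectors $\gamma$ form a $q$-dimensional space, so $X_SV_S$ has $q$ singular values that are at least $2/3$.

Let $\beta_1,\dots,\beta_q$ be corresponding orthonormal right singular vectors. For $j\ge|S|L$, (D1) gives
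$$\tfrac49\le\|X_SV_S\beta_l\|^2\lesssim j\,\|V_S\beta_l\|_H^2+j^{1-a}\|V_S\|^2 .$$
Choose $j\asymp|S|L+\|V_S\|^{2/(a-1)}$ with a large enough constant to absorb the last term into the left side. Then $\|V_S\beta_l\|_H^2\gtrsim1/j$. Summing over $l$ gives $\mathrm{Var}\gtrsim q/j$. ∎

### B.5 Proof of Lemma 5.6

Lemma 5.2(i) with $u=0$ gives $\|V_S\|^2\le\eta K$. For the first claim it remains to show that $\|V_S\|^2\lessapprox(|S|+J)^{a-1}$.

Let the label vector be a unit vector $\beta$ supported on $S$. Put $s=\lceil J\rceil$. Sort the examples by decreasing multiplicity and cut them into consecutive groups $G_0,G_1,\dots$ of size $s$, the last possibly smaller.

Apply (D2) to the set $S\cup G_0$ with $j=(|S|+s)L$. This gives $h$ that fits $\beta$ on $S\cup G_0$, with $\|h\|^2\lesssim j^{a-1}$ and $\|h\|_{H_j}^2\lesssim1/j$. By (D1), $\|X_{G_l}h\|^2\lesssim1$ for every $l$. For $l\ge1$, each multiplicity in $G_l$ is at most the average multiplicity in $G_{l-1}$. Hence
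$$\eta\sum_{t<T}\big(\beta_{i_t}-\langle x_{i_t},h\rangle\big)^2\lesssim\eta T/s\le J^{a-1}.$$
Lemma 5.2(i) with $u=h$ now gives $\|V\beta\|^2\lesssim j^{a-1}$.

If $S$ contains every example used, apply (D2) to $S$ with $j=|S|L$. The sum above is then zero, and again $\|V\beta\|^2\lesssim j^{a-1}$. ∎

## Appendix C. Risk Bound for Anchor Replay

Put
$$\Sigma=\sum_ip_ix_ix_i^\top,\qquad F_y(w)=\sum_ip_i(\langle x_i,w\rangle-y_i)^2.$$
Then $\Sigma\succeq\frac12\Sigma_n$, $\|\Sigma\|\le R^2$, and $p_i\le1/n$ for $i>m$. By (D3) and (D1), for all real $1\le j\le2n$,
$$H_j\lessapprox\Sigma+j^{-a}I,\qquad x_i^\top(\Sigma+j^{-a}I)^{-1}x_i\lessapprox j.\tag{7}$$

For $m\ge1$ we also have $\Sigma\succeq\frac12\Sigma_m$, and (D2) gives $\Sigma_m\succeq\mu\Pi$ with $\mu\gtrapprox m^{-a}$. Applying (D3) to $\Pi v$ and to $\Pi^\perp v$ yields
$$\|\Pi v\|_H^2\lessapprox\|v\|_\Sigma^2,\qquad\|\Pi^\perp v\|_H^2\lessapprox(m+1)^{-a}\|v\|^2.\tag{8}$$
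Both bounds are trivial for $m=0$. The first involves $v$ only through $Xv$, so it also applies to tails of $w^*$.

### C.1 Proof of Lemma 5.7

Put $\nu=J^{-a}$. We have $\bar w_t=Gy$, where
$$Gy=g(\Sigma)\sum_ip_iy_ix_i,\qquad g(\lambda)=\frac{1-(1-\eta\lambda)^t}{\lambda}.$$
Since $1/(2\nu)\le\eta t\le1/\nu$, on $[0,R^2]$ we have $g(\lambda)\le2/(\lambda+\nu)$ and $(1-\eta\lambda)^t\le2\nu/(\lambda+\nu)$. For any labels $y'$ and any $u\in\ell^2$,
$$Gy'-u=G(y'-Xu)-(I-\eta\Sigma)^tu.$$
The two scalar bounds therefore give
$$\|Gy'-u\|_{\Sigma+\nu I}^2\lesssim F_{y'}(u)+\nu\|u\|^2.\tag{9}$$

Split $\epsilon=\epsilon'+\epsilon''$, where $\epsilon'$ is the noise on the anchors, and put $y'=Xw^*+\epsilon'$. Let $j=\lceil J\rceil$, so that $j\ge mL$. By (D2) there is $h$ that fits $\epsilon'$ on the anchors, with $\mathbb E\|h\|_{H_j}^2\lesssim m/J$. For $m=0$ take $h=0$.

Put $u=w^*_{\le j}+h$. Since $b<a+1$,
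$$\nu\,\mathbb E\|u\|^2\lesssim J^{1-b}+m/J.$$
By (D4) and (D1),
$$\mathbb EF_{y'}(u)\le2\,\mathbb E\|w^*_{>j}\|_\Sigma^2+2\,\mathbb E\|h\|_{\Sigma_n}^2\lessapprox J^{1-b}+m/J.$$
By (7), the remaining noise satisfies
$$\mathbb E\|G\epsilon''\|_{\Sigma+\nu I}^2\le4\sum_{i>m}p_i^2\,x_i^\top(\Sigma+\nu I)^{-1}x_i\lessapprox J/n.$$
With (9), the vector $e=\bar w_t-u$ thus satisfies $\mathbb E\|e\|_{\Sigma+\nu I}^2\lessapprox J^{1-b}+J/n+m/J$.

On the anchors, $y-X\bar w_t=X(w^*_{>j}-e)$. Hence
$$\bar w^\circ-w^*=e+h-w^*_{>j}+\Pi(w^*_{>j}-e).$$
Bound the $H$-norm of $e$ by (7), and that of the last term by (8) and (D4). Since $\mathbb E\|h\|_H^2\lesssim m/J$ and $\mathbb E\|w^*_{>j}\|_H^2\lesssim J^{1-b}$, the lemma follows. ∎

### C.2 Proof of Lemma 5.8

Condition on the labels. During the first stage, $\delta_s=w_s-\bar w_s$ satisfies
$$\delta_{s+1}=(I-\eta\Sigma)\delta_s+\eta\zeta_s .$$
Here the $\zeta_s$ are martingale differences with conditional covariance at most $\sum_ip_i(\langle x_i,w_s\rangle-y_i)^2x_ix_i^\top$. Put $v_{i,s}=(I-\eta\Sigma)^sx_i$. For every $B\succeq0$ and $t'\le t$,
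$$\mathbb E\|\delta_{t'}\|_B^2\le\eta^2\,\max_{s<t'}\mathbb EF_y(w_s)\,\sum_{s<t'}\max_i\|v_{i,s}\|_B^2.\tag{10}$$

**Training loss.** We have $\|v_{i,s}\|_\Sigma^2\le R^2/(\eta(s+1))$ and $F_y(\bar w_s)\le F_y(0)$. So (10) with $B=\Sigma$ gives
$$\mathbb EF_y(w_{t'})=F_y(\bar w_{t'})+\mathbb E\|\delta_{t'}\|_\Sigma^2\le F_y(0)+\eta R^2(1+\log T)\max_{s<t'}\mathbb EF_y(w_s).$$
The stepsize condition makes $\eta R^2(1+\log T)\le1/2$. By induction, $\mathbb EF_y(w_s)\le2F_y(0)$ for all $s\le t$. By (D4), the expectation of $F_y(0)$ over the labels is $O(L)$.

**Projected fluctuation.** Put $\nu_s=1/(1+\eta s)$. For $\lambda\in[0,R^2]$,
$$(1-\eta\lambda)^s\le\frac1{1+\eta s\lambda}\le(1+R^2)\frac{\nu_s}{\lambda+\nu_s}.$$
Applying (7) with $j=\nu_s^{-1/a}\le2n$ gives $\|v_{i,s}\|_{\Sigma+\nu_sI}^2\lessapprox\nu_s^{2-1/a}$. In particular $\|v_{i,s}\|^2\lessapprox\nu_s^{1-1/a}$.

Now bound $\|\Pi^\perp v_{i,s}\|_H^2$ in two ways. One is the second inequality in (8). The other is $2\|v_{i,s}\|_H^2+2\|\Pi v_{i,s}\|_H^2$, followed by (7) and the first inequality in (8). Together they give
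$$\|\Pi^\perp v_{i,s}\|_H^2\lessapprox\phi(1+\eta s),\qquad\phi(x):=\min\{(m+1)^{-a},x^{-1}\}\,x^{1/a-1}.$$
The function $\phi$ is decreasing. Splitting its integral at $(m+1)^a$ gives
$$\eta^2\sum_{s\ge0}\phi(1+\eta s)\le\eta^2\phi(1)+\eta\int_1^\infty\phi(x)\,dx\lesssim\eta(m+1)^{1-a}.$$
The first claim follows from (10) with $B=\Pi^\perp H\Pi^\perp$, after averaging over the labels.

**Second stage.** There is nothing to prove for $m=0$. For $m\ge1$ and $s\ge t$, the vector $w_s-w^\circ$ lies in the range of $\Pi$, and $w^\circ$ fits every anchor. Each step therefore multiplies $\mathbb E\|w_s-w^\circ\|^2$ by at most $1-\eta\mu$. Initially,
$$\|w_t-w^\circ\|^2\le\mu^{-1}\|w_t-w^\circ\|_{\Sigma_m}^2\le2F_y(w_t)/\mu.$$
We have $\eta T\mu\gtrapprox(J/m)^a\ge L^{aC}$, so $\eta T\mu/2\ge(a+1)\log n$ when $C$ is large. Since $H\preceq I$,
$$\mathbb E\|w_T-w^\circ\|_H^2\lessapprox n^{-a-1}m^a\le1/n.\qquad∎$$

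## Appendix D. Proof of Corollaries

### D.1 Proof of Corollary 4.3

The lower bound is Theorem 4.1(a). For the upper bound, note that $J/n\le J^{1-b}$ and $(J/T)^{1/a}=\eta(\eta J)^{1/a-1}$.

If $\eta J\le1$, apply Theorem 4.2 with $m=0$. Otherwise take $m=\lceil(\eta J)^{1/a}\rceil$, for which
$$m/J\asymp\eta m^{1-a}\asymp(J/T)^{1/a}.$$
If this $m$ exceeds $JL^{-C}$, then $J\lessapprox1$, and $m=0$ gives $\mathcal R\lessapprox1\lessapprox J^{1-b}$. ∎

### D.2 Proof of Corollary 4.4

**Upper bound.** Take $T=2\lceil k^a/\eta\rceil$, so that $J\asymp k$. Let $C'$ be a large constant.

- For $b\ge2$, take $m=0$ and $\eta=(\log n)^{-C'}k^{1-b}$.
- For $b<2$, take $m=\lceil k^{2-b}\rceil$ and $\eta=(\log n)^{-C'}\min\{1,k^{a(2-b)-1}\}$.

For large $n$ the hypotheses of Theorem 4.2 hold. Each of its terms is $O(k^{1-b})$, and $T\lessapprox k^{a+\theta}$.

**Lower bound.** We may assume that $T$ is polynomial in $n$. The bias term of Theorem 4.1 forces $J\gtrapprox k$, so $T=J^a/\eta\gtrapprox k^a$ for every order. For a regular order, the variance term forces one of two alternatives:

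- **(I)** $\eta\lessapprox k^{1-b}$, and then $T\gtrapprox k^{a+b-1}$.
- **(II)** $J/T+1/K\lessapprox k^{-a(b-1)}$, and then $T\gtrapprox k^{1+a(b-1)}$ and $K\gtrapprox k^{a(b-1)}$.

Therefore
$$T\gtrapprox\min\big\{k^{a+b-1},\ \max\{k^a,k^{1+a(b-1)}\}\big\}=k^{a+\theta}.$$

**Item 1.** For $b\le2-1/a$, only the bias term was needed. In general, Theorem 4.1(b) gives either (I) or $J\gtrapprox k^{b-1}$. The latter implies $T\gtrapprox k^{a(b-1)}$, which is at least $k^{a+b-1}$ when $b\ge2+1/(a-1)$.

**Item 2.** Apply Theorem 4.1 with sample size $T$. A single pass is $1$-regular with $K=1$, which excludes (II).

**Item 3.** If $K\lessapprox1+T/n$, then (II) gives $T\gtrapprox nk^{a(b-1)}\ge k^{b+a(b-1)}$. This is at least $k^{a+b-1}$ when $b\ge2-1/a$. ∎

### D.3 Proof of Corollary 4.5

Epoch orders on $[n]$ are regular and have $K\le1+T/n$. By Proposition 3.3 and Bernstein's inequality, uniform sampling is regular with $K\lesssim L+T/n$, with probability bounded below by a constant.

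If $\eta T\le n$, then $K\lessapprox1/\eta$ in both cases, so $K^{-1/a}\gtrapprox\eta$. Part 1 now follows from Theorem 4.1(a) and from Theorem 4.2 with $m=0$, where the parity of $T$ plays no role.

Part 2 follows from Corollary 4.4 with $k=n^{1/(1+r)}$, since $b=a>2-1/a$. The upper bound for uniform sampling is part 1 with $\eta T\asymp n$ and $\eta\asymp n^{-r/(1+r)}$. ∎
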